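\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{mdef}{Definition}[section]
\newtheorem{mlem}{Lemma}[section]
\newtheorem{mprps}{Proposition}[section]
\newtheorem{mthm}{Theorem}[section]
\newtheorem{massum}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{mrmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\V}{\mathbb V}
\newcommand{\eps}{\varepsilon}

\title{\bfseries Signal Revelation When Knowledge Can Stall or Decrease: Conditions for a Value and an Exact Criterion for Bi-affine Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a zero-sum differential game studied by X.~Wu, neither player knows the random initial state, and the state is announced when a scalar knowledge variable, with $\dot y=g(y,u,v)$, reaches a threshold. The value is known to exist when $g>0$. We ask what happens when the players can block the announcement. We assume bounded data, Lipschitz in the state, and Isaacs' condition for all priors. In pure strategies with a fixed delay, the value exists for every compactly supported prior if, at the threshold, $g$ is nonnegative or separated in $u$ and $v$, or if both action sets are finite. For data that are affine in each action on compact convex sets, we determine exactly the rates $g$ for which the value always exists. The rate $g=uv$ on $[-1,1]^2$ is not one of them. Finally, if the delay may depend on the past play, then for every $g$ the game stopped at the announcement, with the complete-information value as terminal cost, has a value.
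\end{abstract}

\section*{Introduction}
This paper concerns the differential game with symmetric incomplete information and signal revelation of Wu \cite{Wu25}. Its state $z=(x,y)\in\R^n\times\R$ obeys
\begin{equation}\label{dyn}
\dot x(t)=f\big(x(t),u(t),v(t)\big),\qquad \dot y(t)=g\big(y(t),u(t),v(t)\big),
\end{equation}
where the controls take values in compact metric spaces $\U$ and $\V$. For a discount rate $\lambda>0$, the solution $Z_t=(X_t,Y_t)$ starting from $z$ has the cost
\[
J(z,u,v)=\int_0^\infty e^{-\lambda t}\ell\big(Z_t,u(t),v(t)\big)\,dt .
\]
A threshold $M_0$ and a compactly supported probability measure $\mu_0$, the prior, define a game $\mathcal G(\mu_0)$ with the following rules.
\begin{enumerate}
\item Nature draws $z$ from $\mu_0$. The players know the data, including $\mu_0$, but not $z$.
\item Player 1 selects $u$ and pays $J$ to Player 2, who selects $v$. Past actions are public.
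\item At time $T=\inf\{t\ge0: Y_t\ge M_0\}$, if it is finite, the state $Z_T$ becomes public.
\end{enumerate}
The variable $y$ stands for accumulated knowledge. Wu proves that the game has a value under Isaacs' condition when $g\ge0$ everywhere and $g>0$ for $y\le M_0$ \cite[Theorem 3.1]{Wu25}. The players can then postpone the revelation, but cannot prevent it. In a zero-sum game, however, information that helps one player hurts the other. It is therefore natural to ask: \emph{for which rates $g$ does the value survive when a player can stop the accumulation of knowledge, or reverse it?}

Our answer involves only the function $\gamma(u,v)=g(M_0,u,v)$. Call an action a \emph{veto} if it ensures $\gamma\le0$ whatever the opponent does. Call an action of the opponent a \emph{trap} if against it the player can obtain $\gamma<0$, but not by using a veto. For bounded Lipschitz data, under the Isaacs condition of \cite{Wu25}, we prove the following.
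\begin{itemize}
\item The value exists for every prior under a condition (E) on $\gamma$ (Theorem \ref{thm:delay}). This condition holds if $\gamma\ge0$, so strict positivity can be deleted from Wu's existence theorem. It also holds, with no sign restriction, if $\gamma(u,v)=\gamma_1(u)+\gamma_2(v)$, if both action sets are finite, or if some player has no veto.
\item Let $n\ge2$, let the action sets be convex, and let the data be affine in each action, as with relaxed controls. Then the value exists for all $f,\ell,\mu_0$ except precisely when both players have vetoes and one of them faces a trap (Theorem \ref{thm:exact}). In that case a two-point prior gives a game without a value.
\item The failure comes from the requirement that a strategy have one fixed delay. If the delay may depend on the past play, the game stopped at $T$, with the complete-information value as terminal cost, has a value for every $g$ and every prior (Theorem \ref{thm:inertia}).
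\end{itemize}
The mechanism can be seen for $g=uv$ on $[-1,1]^2$, where the only veto of Player 1 is $u=0$. Knowing his delay $\tau$, Player 2 lets $y$ come within a distance $\rho$ of $M_0$, and later plays $v=1$. He could retreat with $u=-1$, but she might reverse her action before he reacts. To be safe, he can at most double the distance in each period of length $\tau$. Over a unit of time this achieves nothing if $\rho\ll 2^{-1/\tau}$.

Symmetric information with revealing signals goes back, in repeated games, to Kohlberg and Zamir \cite{KZ}. Differential games with an unknown initial state and no signal are treated in \cite{CQ}, and finitely many types with signals in \cite{Wu18,Wu21}. The proof in \cite{Wu25} passes from finite to general priors through the Wasserstein continuity of the upper and lower values. That continuity already fails for $g\ge0$ (Remark \ref{rmk:disc}). We instead keep the atoms of the law of $y$ in place and reduce the problem to finitely many successive exit games from half-spaces.

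The closest results on exit games do not cover these. In \cite{BMZ}, each player steers a state of their own and can cross their own boundary strictly in both directions. In \cite{Kol}, the running cost is positive, the target is thickened in the definition of the value, and a subsolution attaining the boundary data is required. Here both players act on the exit variable, the boundary may be degenerate, and the exit cost is any bounded continuous function. We use the relaxed Dirichlet condition of Ishii \cite{Ishii} and Barles and Perthame \cite{BP}, Soner's inward shift \cite{Soner} (see also \cite{Barles}), and the notion of regular subsolution from \cite{BC}. The additional ingredient is a boundary inequality supplied by the vetoes, which replaces controllability. As in \cite{Wu25}, all strategies are pure. We do not address the infinite-dimensional equation studied in that paper.

Section 1 contains the assumptions and condition (E), and Section 2 the strategies and value functions. The exit game is solved in Section 3. Section 4 proves the existence theorems, and Section 5 the exact criterion.

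\section{Preliminaries and Assumptions}
\subsection{Dynamics and Payoff}
The sets $\mathcal U$, $\mathcal V$ of measurable controls on $\R_+$ carry the $L^1_{loc}$ topology. Equalities between controls are meant almost everywhere. We write $F=(f,g)$, and $\|\cdot\|$ denotes the supremum norm. The following is assumed throughout.

\begin{massum}\label{ass}
The maps $F$ and $\ell$ are bounded, continuous, and $L$-Lipschitz in $z$ uniformly in $(u,v)$.
\end{massum}

No sign is imposed on $g$, and no relation between $\lambda$ and $L$. The time $T\in[0,\infty]$ does not depend on $x$. It is lower semicontinuous in $(y,u,v)$, hence Borel. By Gr\"onwall's lemma, the functions $J(\cdot,u,v)$ have a common modulus of continuity, and two solutions driven by the same controls satisfy
\begin{equation}\label{order}
Y^{y}_t-Y^{y'}_t\ge e^{-Lt}(y-y')\qquad\text{for } y\ge y'.
\end{equation}
The distance $r(t)=M_0-Y_t$ satisfies
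\begin{equation}\label{dist}
\big|\dot r(t)+\gamma(u(t),v(t))\big|\le Lr(t)\qquad\text{for a.e. } t<T .
\end{equation}
In particular, a positive distance stays positive as long as $\gamma(u(t),v(t))\le0$.

\subsection{Isaacs' Condition}
Isaacs' condition will mean the following.
\begin{itemize}
\item[(IC)] For all finite families $z_i,p_i\in\R^{n+1}$ and $c_i\ge0$, the function $\phi=\sum_i[p_i\cdot F(z_i,\cdot,\cdot)+c_i\ell(z_i,\cdot,\cdot)]$ satisfies $\min_\U\max_\V\phi=\max_\V\min_\U\phi$.
\end{itemize}
When the $z_i$ are distinct and the $c_i$ are positive with sum one, this is condition (IC1) of \cite{Wu25} for finitely supported measures. The general form follows from that one by merging equal points, scaling and passing to the limit.

A map is \emph{bi-affine} if it is affine in $u$ and in $v$ separately. Whenever we use this term, $\U$ and $\V$ are compact convex metrizable subsets of locally convex spaces. Bi-affine data satisfy (IC) by the minimax theorem.

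\subsection{Vetoes and Traps}
The sets of vetoes are
\[
\U_0=\{u\in\U:\gamma(u,\cdot)\le0\},\qquad \V_0=\{v\in\V:\gamma(\cdot,v)\le0\}.
\]
We also write $\bar\gamma(u)=\max_v\gamma(u,v)$.

\begin{mdef}
Let $\U_0\ne\emptyset$. The vetoes of Player 1 are \emph{efficient} if, for every $\phi\in C(\U\times\V)$,
\begin{equation}\label{eff}
\Delta_q(\phi):=\min_{\U_0}\max_{\V}(\phi+q\gamma)-\min_{\U}\max_{\V}(\phi+q\gamma)\longrightarrow0\qquad\text{as }q\to+\infty .
\end{equation}
An action $\hat v\in\V$ is a \emph{trap for Player 1} if $\gamma(\cdot,\hat v)=0$ on $\U_0$ and $\min_\U\gamma(\cdot,\hat v)<0$. The notions for Player 2 are obtained by exchanging $u$ and $v$. We say that $g$ \emph{has a trap} if $\U_0$ and $\V_0$ are both nonempty and there is a trap for one of the players.
\end{mdef}

Thus vetoes are efficient when a player who pays a very high price for knowledge loses almost nothing by using only vetoes. Each $\Delta_q$ is nonnegative and $2$-Lipschitz, so the convergence in \eqref{eff} is uniform on compact subsets of $C(\U\times\V)$. Our condition on $g$ is:
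\begin{itemize}
\item[(E)] Either one of $\U_0,\V_0$ is empty, or the vetoes of both players are efficient.
\end{itemize}

\begin{mlem}\label{lem:E}
Condition {\rm(E)} holds in each of the following cases:
\begin{enumerate}[label=\rm(\alph*)]
\item $\gamma\ge0$;
\item $\gamma(u,v)=\gamma_1(u)+\gamma_2(v)$;
\item $\U$ and $\V$ are finite;
\item neither $\min_u\max_v\gamma$ nor $\min_v\max_u\gamma$ is zero;
\item $\gamma$ is bi-affine and $g$ has no trap.
\end{enumerate}
\end{mlem}
\begin{proof}
We may suppose that both players have vetoes, and by symmetry we treat Player 1. Let $u_q$ attain the second minimum in \eqref{eff}. Then $\bar\gamma(u_q)\le\min\bar\gamma+2\|\phi\|/q$. If $\min\bar\gamma<0$, or if $\U$ is finite, this gives $u_q\in\U_0$ and $\Delta_q(\phi)=0$ for large $q$. This settles (c) and (d), and we may now assume $\min\bar\gamma=0$. Let $u_q'$ be a point of $\U_0$ nearest to $u_q$. By compactness, their distance tends to $0$.

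In cases (a) and (b) we have $\gamma(u'_q,\cdot)\le\gamma(u_q,\cdot)$. Hence $\Delta_q(\phi)\le\|\phi(u_q',\cdot)-\phi(u_q,\cdot)\|\to0$.

In case (e), the set $\V^*=\{v:\gamma(\cdot,v)\ge0\}$ is nonempty by the minimax theorem. Put $m=\min_{\U_0}\max_{\V^*}\phi$, the marginal value of Mills \cite{Mills}. The second term of \eqref{eff} is at least $\max_{\V^*}\phi(u_q,\cdot)\ge m-o(1)$.

For the first term, take a dense sequence $(a_k)_{k\ge1}$ in the compact convex set $\U_0$, and let $\bar u=\sum_k2^{-k}a_k\in\U_0$. For $u\in\U_0$ and $0<\theta<1$, put $u^\theta=(1-\theta)u+\theta\bar u$. If $\gamma(u^\theta,v)=0$, then $\gamma(a_k,v)=0$ for all $k$, so $\gamma(\cdot,v)=0$ on $\U_0$. Since $v$ is not a trap, $v\in\V^*$. Therefore
\[
\limsup_{q\to\infty}\ \max_{\V}(\phi+q\gamma)(u^\theta,\cdot)\le\max_{\V^*}\phi(u^\theta,\cdot).
\]
Letting $\theta\to0$ and minimizing over $u\in\U_0$, we see that the first term of \eqref{eff} is at most $m+o(1)$.
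\end{proof}

\section{Strategies and Value Functions}
\subsection{Strategies}
\begin{mdef}
A map $\alpha:\mathcal V\to\mathcal U$ is a \emph{strategy with inertia} if, for all $t\ge0$ and $v\in\mathcal V$, there is $\tau>0$ such that
\[
v'=v\text{ on }[0,t]\quad\Longrightarrow\quad\alpha(v')=\alpha(v)\text{ on }[0,t+\tau].
\]
It is a \emph{strategy with delay} if it is Borel and one $\tau$ serves for all $(t,v)$. These classes are denoted by $\mathcal A_i\supset\mathcal A_d$, and those of Player 2 by $\mathcal B_i\supset\mathcal B_d$.
\end{mdef}

Strategies with delay are those of \cite{CQ,Wu25}. Inertia is a variant of a notion of Bergin and MacLeod \cite{BM}. Every pair $(\alpha,\beta)\in\mathcal A_i\times\mathcal B_i$ has a unique \emph{outcome}, that is, a solution of $u=\alpha(v)$, $v=\beta(u)$. Indeed, if there is a unique solution on $[0,t]$ for every $t<t^*$, then there is one on $[0,t^*]$, and inertia extends it uniquely beyond $t^*$.

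\begin{mdef}[\cite{Wu25}]
A \emph{signal-dependent strategy} of Player 1 is a Borel map $A:\R_+\times\R^{n+1}\times\mathcal V\to\mathcal U$ for which there is $\tau>0$ such that each $A(t,z,\cdot)$ has delay $\tau$, and $A(t,z,v)=A(t',z',v)$ on $[0,t\wedge t'+\tau]$ for all $t,t',z,z',v$. These maps form the set $\mathcal A_s$. The set $\mathcal B_s$ is defined likewise.
\end{mdef}

Each $A\in\mathcal A_s$ determines a strategy $\alpha_A\in\mathcal A_d$, used before the signal, with $\alpha_A(v)=A(t,z,v)$ on $[0,t+\tau]$ \cite[Lemma 2.2]{Wu25}. Given $(A,B)$ and an initial state $z$, compute $T$ and $Z_T$ along the outcome of $(\alpha_A,\beta_B)$. If $T=\infty$, that outcome is the play. Otherwise the play is the outcome of $(A(T,Z_T,\cdot),B(T,Z_T,\cdot))$, which agrees with the former on $[0,T]$. This is the construction of \cite[Lemma 2.3]{Wu25}. Since $T$ is Borel, induction over intervals of length $\tau$ shows that the play is Borel in $z$. Its expected cost is written $J(\mu_0,A,B)$.

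We shall often switch strategies. Let $\alpha\oplus_s\alpha'$ follow $\alpha$ on $[0,s)$ and then apply $\alpha'$ to $v(s+\cdot)$, with $\alpha\oplus_\infty\alpha'=\alpha$. Suppose that $\zeta\mapsto\alpha_\zeta$ is a Borel map from a Euclidean space to a finite subset of $\mathcal A_d$, and that $\tau$ is a delay of $\alpha$ and of all the $\alpha_\zeta$. Let $\sigma:\mathcal V\to[0,\infty]$ be a Borel stopping time, and let $\zeta(v)$ be Borel and determined by $v|_{[0,\sigma(v)]}$. Then
\begin{equation}\label{switch}
v\longmapsto\big(\alpha\oplus_{\sigma(v)+\tau}\alpha_{\zeta(v)}\big)(v)
\end{equation}
belongs to $\mathcal A_d$. It is Borel because shifts and concatenations are continuous in $L^1_{loc}$. It has delay $\tau$ because, if $v=v'$ on $[0,t]$, either both stopping times exceed $t$, or $\sigma$ and $\zeta$ take the same values at $v$ and $v'$.

Let $\Omega\subset\R^d$ be open, and let $I(\xi,u,v)$ be a bounded cost defined for $\xi\in\Omega$. For $\zeta\in\overline\Omega$, put
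\begin{equation}\label{env}
\begin{aligned}
w_d^+(\zeta)&=\inf_{\alpha\in\mathcal A_d}\ \limsup_{\Omega\ni\xi\to\zeta}\ \sup_{v}I(\xi,\alpha(v),v),\\
w_i^+(\zeta)&=\limsup_{\Omega\ni\xi\to\zeta}\ \inf_{\alpha\in\mathcal A_i}\ \sup_{v}I(\xi,\alpha(v),v).
\end{aligned}
\end{equation}
In such limits we always allow $\xi=\zeta$ when $\zeta\in\Omega$. Both functions are upper semicontinuous. The order of the operations in $w_d^+$ requires one strategy to work from all nearby points. The lower semicontinuous functions $w_d^-,w_i^-$ are defined symmetrically for Player 2. Since outcomes exist,
\begin{equation}\label{chain}
w_d^-\le w_i^-\le w_i^+\le w_d^+ .
\end{equation}

\begin{mlem}\label{lem:select}
Let $C\subset\overline\Omega$ be compact, let $\varphi$ be continuous on $C$ with $w_d^+\le\varphi$ there, and let $\eps>0$. There are $\delta>0$ and a Borel map $\zeta\mapsto\alpha_\zeta$ from $\R^d$ to a finite subset of $\mathcal A_d$ such that
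\[
\sup_vI(\xi,\alpha_\zeta(v),v)\le\varphi(\xi)+\eps\qquad\text{whenever }\xi\in C\cap\Omega\text{ and }|\xi-\zeta|\le\delta .
\]
\end{mlem}
\begin{proof}
By \eqref{env} and compactness, $C$ is covered by finitely many balls $B(\zeta_k,\delta_k)$ such that a single $\alpha_k\in\mathcal A_d$ guarantees $\varphi+\eps$ on $C\cap\Omega\cap B(\zeta_k,3\delta_k)$. Take $\delta=\min_k\delta_k$. Let $\alpha_\zeta=\alpha_k$ for the first $k$ with $\zeta\in B(\zeta_k,2\delta_k)$, and $\alpha_\zeta=\alpha_1$ if there is no such $k$.
\end{proof}

\subsection{Value Functions}
The upper and lower values of $\mathcal G(\mu_0)$ are
\[
V^+(\mu_0)=\inf_{A\in\mathcal A_s}\sup_{B\in\mathcal B_s}J(\mu_0,A,B),\qquad V^-(\mu_0)=\sup_{B\in\mathcal B_s}\inf_{A\in\mathcal A_s}J(\mu_0,A,B).
\]
We use the classical fact that a discounted game with complete information and no exit, whose data are bounded, continuous and Lipschitz in the state, has a value in strategies with delay under Isaacs' condition (see \cite[Chapter VIII]{BCD} and \cite[Lemmas 2.4 and 2.5]{Wu25}). Its costs are equicontinuous in the initial state, so the value is bounded and uniformly continuous, and it equals all four functions in \eqref{chain}.

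Under (IC), let $W$ be this value for the cost $J$. The \emph{reduced game} has the cost
\[
\bar J(\mu_0,u,v)=\int\Big[\int_0^{T}e^{-\lambda t}\ell(Z_t,u,v)\,dt+e^{-\lambda T}W(Z_T)\Big]d\mu_0(z).
\]
Here and below, terminal terms vanish when $T=\infty$. The next statement extends \cite[Proposition 3.2]{Wu25}, by the same switching idea, to revelation times that may be infinite or discontinuous.

\begin{mprps}\label{prop:reduce}
Under {\rm(IC)},
\[
V^+(\mu_0)=\inf_{\alpha\in\mathcal A_d}\sup_v\bar J(\mu_0,\alpha(v),v),\qquad V^-(\mu_0)=\sup_{\beta\in\mathcal B_d}\inf_u\bar J(\mu_0,u,\beta(u)).
\]
\end{mprps}
\begin{proof}
Fix $\alpha\in\mathcal A_d$ and $\eps>0$, and take $R$ with $2\|\ell\|e^{-\lambda R}\le\lambda\eps$. Apply Lemma \ref{lem:select} to $I=J$, $\varphi=W$ and a closed ball containing all states reachable from the support of $\mu_0$ by time $R+1$. For small $\tau$, the formula $A(t,z,\cdot)=\alpha\oplus_{t+\tau}\alpha_z$ defines $A\in\mathcal A_s$ with $\alpha_A=\alpha$.

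If $T\le R$, the cost incurred after $T$, discounted to time $T$, is at most
\[
\tau\|\ell\|+e^{-\lambda\tau}\big(W(Z_{T+\tau})+\eps\big)\le W(Z_T)+2\eps ,
\]
provided $\tau$ is small enough. If $T>R$, the discounted cost after $T$ differs from $e^{-\lambda T}W(Z_T)$ by at most $\eps$. Evaluating $\bar J$ on a pair of strategies through its outcome, we get
\[
J(\mu_0,A,B)\le\bar J(\mu_0,\alpha,\beta_B)+2\eps\qquad\text{for all }B\in\mathcal B_s.
\]
Symmetrically, each $\beta\in\mathcal B_d$ yields $B\in\mathcal B_s$ with $J(\mu_0,A,B)\ge\bar J(\mu_0,\alpha_A,\beta)-2\eps$ for all $A\in\mathcal A_s$. These two facts show that $V^\pm(\mu_0)$ are the upper and lower values of $\bar J$ on $\mathcal A_d\times\mathcal B_d$. Finally, against a fixed strategy, controls produce the same outcomes as strategies do.
\end{proof}

\section{An Exit Game and Its Hamilton-Jacobi-Isaacs Equation}
In this section the state is $\xi\in\R^d$. Its last coordinate is called $y$, and $\Omega=\{y<M_0\}$. The dynamics is $\dot\xi=b(\xi,u,v)$, where $b$ is bounded, continuous, $L_b$-Lipschitz in $\xi$, and has last component $g(y,u,v)$. For bounded continuous functions $h$ on $\R^d\times\U\times\V$ and $\psi$ on $\R^d$, let
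\[
I(\xi,u,v)=\int_0^Te^{-\lambda t}h(\xi_t,u,v)\,dt+e^{-\lambda T}\psi(\xi_T),
\]
where $T$ is the exit time from $\Omega$. We assume that, for all $\xi,p\in\R^d$,
\begin{equation}\label{H}
H(\xi,p):=\min_u\max_v\,[h+p\cdot b](\xi,u,v)=\max_v\min_u\,[h+p\cdot b](\xi,u,v).
\end{equation}

\begin{mthm}\label{thm:exit}
Under these assumptions $w_i^+=w_i^-$. Thus the exit game has a value $w$ in strategies with inertia, and $w$ is continuous on $\Omega$. If {\rm(E)} holds, then also $w_d^+=w_d^-=w$ on $\Omega$.
\end{mthm}

\subsection{Viscosity Inequalities}
\begin{mdef}
A bounded upper semicontinuous function $w$ on $\overline\Omega$ is a \emph{subsolution} if $\lambda w(\xi)\le H(\xi,D\varphi(\xi))$ whenever $\varphi\in C^1(\R^d)$, $w-\varphi$ has a local maximum on $\overline\Omega$ at $\xi$, and either $\xi\in\Omega$ or $w(\xi)>\psi(\xi)$. A subsolution is \emph{admissible} if it has one of the following properties.
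\begin{itemize}
\item[\rm(R)] For every $\xi\in\partial\Omega$, $w(\xi)=\limsup_{\Omega\ni\xi'\to\xi}w(\xi')$.
\item[\rm(V)] Player 1 has vetoes, they are efficient, and at every local maximum point $\xi\in\partial\Omega$ of $w-\varphi$, with $\varphi\in C^1(\R^d)$,
\begin{equation}\label{veto}
\lambda w(\xi)\le\min_{u\in\U_0}\max_{v\in\V}\,[h+D\varphi\cdot b](\xi,u,v).
\end{equation}
\end{itemize}
A function $w$ is an (admissible) \emph{supersolution} if $-w$ is an (admissible) subsolution for the game in which the players are exchanged and $(h,\psi)$ is replaced by $(-h,-\psi)$.
\end{mdef}

By \eqref{H}, a supersolution satisfies $\lambda w\ge H(\xi,D\varphi)$ at local minimum points of $w-\varphi$ where $\xi\in\Omega$ or $w(\xi)<\psi(\xi)$. Note that \eqref{veto} is required whatever the sign of $w-\psi$.

\begin{mlem}\label{lem:sub}
The functions $w_i^+$ and $w_d^+$ are subsolutions, and $w_i^+$ satisfies {\rm(R)}. If $\U_0\ne\emptyset$, then $w_d^+$ satisfies \eqref{veto}. If $\V_0=\emptyset$, then $w_d^+\le\psi$ on $\partial\Omega$. The symmetric statements hold for $w_i^-$ and $w_d^-$.
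\end{mlem}
\begin{proof}
Property (R) for $w_i^+$ follows from \eqref{env}. Let $w$ be $w_i^+$ or $w_d^+$, and let $w-\varphi$ have a local maximum equal to $0$ at $\xi$. Fix $a\in\U$ and suppose that
\[
\text{(i) }\xi\in\Omega,\qquad\text{or (ii) }w(\xi)>\psi(\xi),\qquad\text{or (iii) }a\in\U_0 .
\]
We claim that $\lambda w(\xi)\le\max_v[h+D\varphi\cdot b](\xi,a,v)$. This gives the subsolution property and \eqref{veto}.

If the claim fails, there are $c>0$ and a closed ball $B$ centred at $\xi$ such that $w\le\varphi$ on $C=B\cap\overline\Omega$ and
\begin{equation}\label{strict}
h+D\varphi\cdot b-\lambda\varphi\le-c\qquad\text{on }B\times\{a\}\times\V .
\end{equation}
We may also arrange that $B\subset\Omega$ in case (i), and that $\psi\le\varphi-c$ on $B$ in case (ii). Choose $s\in(0,1)$ so that trajectories starting near $\xi$ stay in $B$ until time $s$. Put $\eps=cse^{-\lambda s}/2$.

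Starting from $\xi'\in\Omega$ near $\xi$, Player 1 plays $a$ on $[0,s]$. If $T>s$, he continues with a strategy that guarantees $\varphi(\xi'_s)+\eps$ from $\xi'_s$. For $w=w_i^+$ such continuations exist because $w_i^+\le\varphi$ on $C$, and the resulting strategy has inertia. For $w=w_d^+$ we use Lemma \ref{lem:select} and \eqref{switch}, with $\sigma=s-\tau$ and with $\zeta(v)$ the position at time $s-\tau$ of the unstopped trajectory starting from $\xi$. Then $|\xi'_s-\zeta(v)|\le e^{L_b}|\xi'-\xi|+\tau\|b\|\le\delta$ if $\tau$ and $|\xi'-\xi|$ are small. This strategy belongs to $\mathcal A_d$ and does not depend on $\xi'$.

Integrating \eqref{strict} gives, for $t\le s$,
\[
\int_0^te^{-\lambda t'}h(\xi'_{t'},a,v)\,dt'+e^{-\lambda t}\varphi(\xi'_t)\le\varphi(\xi')-cte^{-\lambda t}.
\]
If $T>s$, the total cost is therefore at most $\varphi(\xi')-\eps$. In cases (i) and (iii) we always have $T>s$, in the latter by \eqref{dist}. If $T\le s$ in case (ii), the cost is at most $\varphi(\xi')-ce^{-\lambda s}\le\varphi(\xi')-\eps$. Hence $w(\xi)\le\varphi(\xi)-\eps$, a contradiction.

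Finally, let $\V_0=\emptyset$, so that $\min_v\max_u\gamma>0$. Let $e_d$ be the last basis vector. Taking $p=-qe_d$ in \eqref{H} at a boundary point and letting $q\to+\infty$, we get $\max_u\min_v\gamma=\min_v\max_u\gamma$. So $\min_v\gamma(a,v)>0$ for some $a\in\U$. Under this constant control, $T\to0$ uniformly in $v$ as the initial point tends to $\partial\Omega$. Thus $w_d^+\le\psi$ on $\partial\Omega$.
\end{proof}

\subsection{Comparison Principle}
\begin{mprps}\label{prop:comp}
Let $w_1$ be a subsolution and $w_2$ a supersolution. Suppose that
\begin{enumerate}[label=\rm(H\arabic*)]
\item $w_1$ is admissible, or $w_2\ge\psi$ on $\partial\Omega$;
\item $w_2$ is admissible, or $w_1\le\psi$ on $\partial\Omega$.
\end{enumerate}
Then $w_1\le w_2$ on $\overline\Omega$.
\end{mprps}
\begin{proof}
Suppose not. For $\eta>0$ small, the function $w_1-w_2-\eta\sqrt{1+|\xi|^2}$ has a maximum $m$ with $\lambda m>\eta\|b\|$, attained at some $\bar\xi$. Put
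\[
\Lambda(\xi)=\eta\sqrt{1+|\xi|^2}+|\xi-\bar\xi|^2 ,
\]
so that $\bar\xi$ is the only maximum point of $w_1-w_2-\Lambda$. Since $w_1(\bar\xi)>w_2(\bar\xi)$, we have $w_2(\bar\xi)<\psi(\bar\xi)$ or $w_1(\bar\xi)>\psi(\bar\xi)$. The hypotheses are symmetric, so we assume the former. If $\bar\xi\in\partial\Omega$, then $w_1$ is admissible by (H1).

\paragraph{Step 1: doubling the variables.} On $\overline\Omega\times\overline\Omega$, let
\[
G_\eps(\xi,\xi')=w_1(\xi)-w_2(\xi')-\Lambda(\xi)-|\xi-\xi'|^2/\eps,\qquad m_\eps=\max G_\eps .
\]
By semicontinuity and the growth of $\Lambda$, we have $m_\eps\downarrow m$ as $\eps\downarrow0$ (cf.\ \cite[Lemma 3.1]{CIL}). Moreover, any points $\xi,\xi'$, depending on $\eps$, with $G_\eps(\xi,\xi')\ge m-o(1)$ satisfy
\begin{equation}\label{conv}
|\xi-\xi'|^2/\eps\to0,\qquad \xi,\xi'\to\bar\xi,\qquad w_1(\xi)\to w_1(\bar\xi),\qquad w_2(\xi')\to w_2(\bar\xi).
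\end{equation}
The first limit follows from $|\xi-\xi'|^2/(2\eps)\le m_{2\eps}-G_\eps(\xi,\xi')$. The others follow from semicontinuity and the uniqueness of $\bar\xi$.

Put $\kappa=m_\eps-m+2\eps$, which tends to $0$. For a number $\rho=\rho(\eps)>0$ chosen below, let $(\xi,\xi')$ maximize
\[
\Phi(\xi,\xi')=G_\eps(\xi,\xi')-\kappa(1+S)^2,\qquad S=(y-y')/\rho .
\]
Whatever $\rho$ is, $\max\Phi\ge\Phi(\bar\xi,\bar\xi)=m-\kappa$. Hence \eqref{conv} holds and $(1+S)^2\le2$. Set
\[
p=2(\xi-\xi')/\eps,\qquad q=2\kappa(1+S)/\rho .
\]
The maximum provides test functions with gradient $p+D\Lambda(\xi)+qe_d$ for $w_1$ at $\xi$, and $p+qe_d$ for $w_2$ at $\xi'$. We have
\begin{equation}\label{small}
|q|\,|y-y'|=2\kappa\,|1+S|\,|S|\le7\kappa .
\end{equation}
By \eqref{conv}, $w_2(\xi')<\psi(\xi')$ for small $\eps$. Therefore
\begin{equation}\label{super}
\lambda w_2(\xi')\ge H(\xi',p+qe_d).
\end{equation}

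\paragraph{Step 2: the choice of $\rho$.} We show that $\rho$ can be chosen so that, for small $\eps$,
\begin{equation}\label{sub}
\lambda w_1(\xi)\le H(\xi,p+D\Lambda(\xi)+qe_d)+\eps .
\end{equation}
This holds whenever $\xi\in\Omega$. In particular, any $\rho$ works if $\bar\xi\in\Omega$. Let now $\bar\xi\in\partial\Omega$.

If $w_1$ satisfies (R), choose $\zeta\in\Omega$ with $G_\eps(\zeta,\bar\xi)\ge m-\eps$, and let $\rho$ be the distance from $\zeta$ to $\partial\Omega$. The last term of $\Phi$ vanishes at $(\zeta,\bar\xi)$. At the maximum we thus have $\kappa(1+S)^2\le m_\eps-m+\eps<\kappa$. So $S<0$, that is, $y<y'\le M_0$, and $\xi\in\Omega$.

If $w_1$ satisfies (V), consider the functions $[h+p'\cdot b](\zeta,\cdot,\cdot)$ with $|\zeta-\bar\xi|\le1$ and $|p'|\le1/\eps$. They form a compact subset of $C(\U\times\V)$. Choose $\rho$ so small that $\Delta_{q'}\le\eps$ on this set for all $q'\ge2\kappa/\rho$. By \eqref{conv}, the pair $(\zeta,p')=(\xi,p+D\Lambda(\xi))$ is in the stated range for small $\eps$. If $\xi\in\partial\Omega$, then $S\ge0$, so $q\ge2\kappa/\rho$, and $e_d\cdot b(\xi,\cdot,\cdot)=\gamma$. Hence \eqref{veto} and $\Delta_q\le\eps$ give \eqref{sub}.

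\paragraph{Step 3: conclusion.} Subtract \eqref{super} from \eqref{sub}. The last component of $b$ depends on the state only through $y$, so
\[
\begin{aligned}
\lambda\big(w_1(\xi)-w_2(\xi')\big)\le{}&\eps+\|h(\xi,\cdot,\cdot)-h(\xi',\cdot,\cdot)\|+\|b\|\,|D\Lambda(\xi)|\\
&+2L_b|\xi-\xi'|^2/\eps+L|q|\,|y-y'| .
\end{aligned}
\]
Let $\eps\to0$. By \eqref{conv}, \eqref{small} and $|D\Lambda(\bar\xi)|\le\eta$, we obtain $\lambda m\le\eta\|b\|$. This contradicts the choice of $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exit}]
By Lemma \ref{lem:sub}, $w_i^+$ and $w_i^-$ are admissible. Proposition \ref{prop:comp} and \eqref{chain} give $w_i^+=w_i^-$.

Assume (E). If both players have vetoes, then $w_d^+$ and $w_d^-$ are admissible through (V), so $w_d^+\le w_d^-$. If $\V_0=\emptyset$, put $w_1(\zeta)=\limsup_{\Omega\ni\xi\to\zeta}w_d^+(\xi)$. Then $w_1=w_d^+$ in $\Omega$ and $w_1\le w_d^+\le\psi$ on $\partial\Omega$. So $w_1$ is a subsolution with property (R), and (H1) and (H2) hold with $w_2=w_d^-$. Again $w_d^+\le w_d^-$ in $\Omega$. The case $\U_0=\emptyset$ is symmetric, and \eqref{chain} concludes the proof.
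\end{proof}

\section{Existence of the Value}
\begin{mthm}\label{thm:delay}
Under Assumption \ref{ass}, {\rm(IC)} and {\rm(E)}, we have $V^+(\mu_0)=V^-(\mu_0)$ for every compactly supported prior $\mu_0$. In particular, {\rm(E)} may be replaced by any of the conditions {\rm(a)--(e)} of Lemma \ref{lem:E}.
\end{mthm}

\begin{mthm}\label{thm:inertia}
Under Assumption \ref{ass} and {\rm(IC)} alone, the reduced game has a value in strategies with inertia for every compactly supported prior $\mu_0$:
\[
\inf_{\alpha\in\mathcal A_i}\sup_v\bar J(\mu_0,\alpha(v),v)=\sup_{\beta\in\mathcal B_i}\inf_u\bar J(\mu_0,u,\beta(u)).
\]
\end{mthm}

\begin{proof}[Proof of both theorems]
Having a value is preserved under uniform limits of the cost and under the addition of constants. The claims thus follow from Propositions \ref{prop:approx} and \ref{prop:layers} below, together with Proposition \ref{prop:reduce} for the first theorem.
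\end{proof}

\begin{mrmk}\label{rmk:disc}
The value need not be continuous in the prior, even for $g\ge0$. Take $\U=[0,1]\times[-1,1]$, $\V=[-1,1]$, $n=2$, $f=0$, $g=u_1$, and $\ell=x_1u_2+x_2v$ for $x\in[-1,1]^2$. For $\eps\ge0$, let $\mu^\eps$ be uniform on the two pairs of points $(\pm1,0,M_0-1)$ and $(0,\pm1,M_0-1-\eps)$. If $T_1$ and $T_2$ are the revelation times of these pairs, then $\bar J=(e^{-\lambda T_2}-e^{-\lambda T_1})/(2\lambda)$. The value is $0$ for $\eps=0$. For every $\eps>0$ it is $-e^{-\lambda}/(2\lambda)$, since Player 1 can stop at time $1$.
\end{mrmk}

\subsection{Finite-Dimensional Approximation}
Call a functional on $\mathcal U\times\mathcal V$ a \emph{layered cost} if it has the form
\begin{equation}\label{layer}
P(u,v)=\int_0^\infty e^{-\lambda t}\Big[h_0+\sum_{k=1}^K\mathbf 1_{\{t<T_k\}}h_k\Big](\xi_t,u,v)\,dt
\end{equation}
with the following properties. The state solves $\dot\xi=b(\xi,u,v)$ in some $\R^d$ from a fixed point $\xi_0$. The maps $b,h_0,\dots,h_K$ are bounded, continuous and Lipschitz in $\xi$. Among the coordinates of $\xi$ are $y^1,\dots,y^K$, with $\dot y^k=g(y^k,u,v)$ and $M_0>y_0^1>\dots>y^K_0$, and $T_k$ is the first time $y^k$ reaches $M_0$. Finally, \eqref{H} holds for $h=h_0+\sum_{k\ge j}h_k$, for each $j=1,\dots,K+1$.

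\begin{mprps}\label{prop:approx}
Under {\rm(IC)}, $\bar J(\mu_0,\cdot,\cdot)$ is a uniform limit of functionals of the form $c+P$, with $c$ a constant and $P$ a layered cost.
\end{mprps}
\begin{proof}
We make four successive approximations. The error of each can be made arbitrarily small, uniformly in $(u,v)$, once the preceding ones are fixed.

\paragraph{Step 1: removing the terminal cost.} By mollification, replace $W$ with a uniformly close function $\widehat W$ that is bounded together with its first and second derivatives. Put $\hat\ell=\ell+D\widehat W\cdot F-\lambda\widehat W$, which is bounded, continuous and Lipschitz in $z$. By the chain rule, the cost becomes
\[
\int\widehat W\,d\mu_0+\int_{\{y<M_0\}}\int_0^\infty e^{-\lambda t}\mathbf 1_{\{t<T\}}\hat\ell(Z_t,u,v)\,dt\,d\mu_0(z).
\]

\paragraph{Step 2: finitely many levels.} On $\{y<M_0\}$, write $\mu_0=\nu_0+\sum_{k\ge1}\nu_k$. Here the $\nu_k$, $k\ge1$, are carried by distinct levels $\{y=y^k_0\}$, and $\nu_0$ charges no level. Discard all but finitely many $\nu_k$, and number the remaining levels in decreasing order.

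\paragraph{Step 3: smoothing the indicator for $\nu_0$.} For $0<\rho<1$, put
\[
s_t=\int_0^t\min\{1,(Y_{t'}-M_0)^+\}\,dt',\qquad \theta(s)=\big(1-\|g\|\,|s|/\rho^2\big)^+,\qquad m_t(y)=\max_{t'\le t}Y^y_{t'} .
\]
If $m_t(y)<M_0$, then $\theta(s_t)=1=\mathbf 1_{\{t<T\}}$. If $y<M_0$ and $m_t(y)\ge M_0+2\rho$, the trajectory has spent a time at least $\rho/\|g\|$ above $M_0+\rho$, so $\theta(s_t)=0=\mathbf 1_{\{t<T\}}$. By \eqref{order}, $m_t(y)-m_t(y')\ge e^{-Lt}(y-y')$ for $y\ge y'$. The remaining values of $y$ thus lie in an interval of length $2\rho e^{Lt}$.

Replacing the indicator by $\theta(s_t)$ in the integral against $\nu_0$ therefore makes an error of at most
\[
\|\hat\ell\|\int_0^\infty e^{-\lambda t}\sup_{a\in\R}\nu_0\big(a\le y\le a+2\rho e^{Lt}\big)\,dt .
\]
This tends to $0$ with $\rho$, because $\nu_0$ charges no level.

\paragraph{Step 4: finitely many points.} The functions $z\mapsto\int_0^\infty e^{-\lambda t}\theta(s_t)\hat\ell(Z_t,u,v)\,dt$, indexed by $(u,v)$, are equicontinuous. On each level, so are the functions $z\mapsto\int_0^{T}e^{-\lambda t}\hat\ell(Z_t,u,v)\,dt$, since $T$ does not depend on $x$. We may hence replace $\nu_0,\dots,\nu_K$ by finitely supported positive measures, keeping each $\nu_k$, $k\ge1$, on its level.

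Let $\xi$ list the current positions $z_i$ of all these points, the variables $s_i$ of the points of $\nu_0$, and $K$ further coordinates $y^1,\dots,y^K$ that follow the levels. Let $c_i$ be the masses. Put $h_0=\sum c_i\theta(s_i)\hat\ell(z_i,\cdot,\cdot)$, summed over the points of $\nu_0$, and $h_k=\sum c_i\hat\ell(z_i,\cdot,\cdot)$, summed over those of $\nu_k$. The cost is now a constant plus \eqref{layer}. Up to a term independent of $(u,v)$, each function $h_0+\sum_{k\ge j}h_k+p\cdot b$ is of the form in (IC). So \eqref{H} holds.
\end{proof}

\subsection{Successive Exit Games}
\begin{mprps}\label{prop:layers}
Every layered cost has a value in strategies with inertia. Under {\rm(E)}, it has a value in strategies with delay.
\end{mprps}
\begin{proof}
The case $K=0$ is the classical game, so let $K\ge1$. Fix $R>0$, and take $\rho>0$ with $\rho\le e^{-LR}(y_0^k-y_0^{k+1})$ for all $k<K$. We define games backwards.

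Let $I_{K+1}$ be the cost with running part $h_0$ and no exit. Let $w_{K+1}$ be its value on $\Omega_{K+1}=\R^d$, and put $\psi_K=w_{K+1}$. Given $\psi_j$, let $I_j$ be the cost of the exit game from $\Omega_j=\{y^j<M_0\}$ with running part $h_0+\sum_{k\ge j}h_k$ and exit cost $\psi_j$. By Theorem \ref{thm:exit}, it has a continuous value $w_j$ on $\Omega_j$. For $j>1$, let $\psi_{j-1}(\xi)$ be $w_j$ evaluated at the point obtained from $\xi$ by replacing $y^j$ with $\min\{y^j,M_0-\rho\}$. This function is continuous on $\R^d$. All these costs and values are bounded by $M=\sum_{k=0}^K\|h_k\|/\lambda$, which does not depend on $R$.

By \eqref{order}, $T_1\le\dots\le T_K$. Let $P_j$ be the integral \eqref{layer} stopped at $T_j$, plus $e^{-\lambda T_j}\psi_j(\xi_{T_j})$, and let $P_{K+1}=P$. Then $P_1=I_1(\xi_0,\cdot,\cdot)$ and
\begin{equation}\label{tele}
P_{j+1}-P_j=e^{-\lambda T_j}\Big[I_{j+1}\big(\xi_{T_j},u(T_j+\cdot),v(T_j+\cdot)\big)-\psi_j(\xi_{T_j})\Big].
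\end{equation}
If $T_j>R$, this is at most $2Me^{-\lambda R}$ in absolute value. If $T_j\le R$, then by \eqref{order} the point $\xi_{T_j}$ lies in a fixed compact set $C_0\subset\Omega_{j+1}$ on which $\psi_j=w_{j+1}$.

Assume (E), and let $\alpha\in\mathcal A_d$ and $\eps>0$. By Theorem \ref{thm:exit}, or by the classical result when $j=K$, Lemma \ref{lem:select} applies to $I_{j+1}$, $\varphi=w_{j+1}$ and a compact neighbourhood $C\subset\Omega_{j+1}$ of $C_0$. Modify $\alpha$ by \eqref{switch}, with $\sigma=T_j$ and $\zeta=\xi_{T_j}$ computed along $(\alpha(v),v)$. This leaves $P_j$ unchanged. If $\tau$ is small and $T_j\le R$, the trajectory stays in $C$ during $[T_j,T_j+\tau]$, and the uniform continuity of $w_{j+1}$ on $C$ bounds the bracket in \eqref{tele} by $2\eps$. Consequently, the upper value of $P_{j+1}$ exceeds that of $P_j$ by at most $2Me^{-\lambda R}$.

The same bound holds in $\mathcal A_i$ without (E). There we switch exactly at $T_j$ to a strategy that is $\eps$-optimal for $I_{j+1}$ at $\xi_{T_j}$. This preserves inertia: if $T_j>t$, then $y^j$ is at a positive distance from $M_0$ at time $t$, and its speed is bounded.

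In both settings $P_1$ has the value $w_1(\xi_0)$, so the upper value of $P$ is at most $w_1(\xi_0)+2KMe^{-\lambda R}$. By symmetry, its lower value is at least $w_1(\xi_0)-2KMe^{-\lambda R}$. The two therefore differ by at most $4KMe^{-\lambda R}$, and $R$ is arbitrary.
\end{proof}

\section{Games without a Value and the Exact Criterion}
\begin{mthm}\label{thm:exact}
Let $n\ge2$ and $\lambda>0$, and let $g$ be bi-affine and as in Assumption \ref{ass}. The following are equivalent.
\begin{enumerate}[label=\rm(\roman*)]
\item $V^+(\mu_0)=V^-(\mu_0)$ for all bi-affine $f,\ell$ as in Assumption \ref{ass} (with any Lipschitz constant) and all compactly supported priors $\mu_0$.
\item The rate $g$ has no trap.
\item Condition {\rm(E)} holds.
\end{enumerate}
If $g$ has a trap, then {\rm(i)} fails for a constant $f$ and a prior carried by two points.
\end{mthm}

For instance, let $\U=\V=[-1,1]$. For $g=uv$ we have $\U_0=\V_0=\{0\}$, and $\hat v=1$ is a trap. For $g=u+v$, and for $g=uv+c$ with any $c\ne0$, condition (E) holds by cases (b) and (d) of Lemma \ref{lem:E}.

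\begin{proof}
Lemma \ref{lem:E}(e) gives (ii)$\Rightarrow$(iii), and Theorem \ref{thm:delay} gives (iii)$\Rightarrow$(i). It remains to build a game without a value from a trap. Exchanging the players and changing the sign of $\ell$ if necessary, we assume that $\hat v$ is a trap for Player 1. In this proof $L$ is a Lipschitz constant of $g$.

Fix $u_0\in\U_0$ and $v_0\in\V_0$. Let $\hat u$ minimize $\gamma(\cdot,\hat v)$, and put $c=-\gamma(\hat u,\hat v)>0$. Since $\gamma(\cdot,\hat v)=0$ on $\U_0$, the function $\bar\gamma$ is nonnegative and vanishes exactly on $\U_0$. By the minimax theorem, some $v^*\in\V$ satisfies $\gamma(\cdot,v^*)\ge0$. Since $\hat u\notin\U_0$, the number $\gamma^+=\max\gamma$ is positive. Let it be attained at $(u^+,v^+)$, and put $r_0=e^{-L}\gamma^+/2$.

\paragraph{Step 1: the game.} Take Lipschitz functions $\chi_1,\chi_2:\R_+\to[0,1]$, with $\chi_1=1$ on $[0,1]$, $\chi_1=0$ on $[2,\infty)$, $\chi_2=0$ outside $[3,4]$, and $\int\chi_2=1/2$. Define
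\[
h(t,u,v)=\chi_1(t)\big[\gamma^+-\gamma(u,v^+)\big]+\chi_2(t)\big[\gamma(u,v)-\gamma(\hat u,v)\big].
\]
Then $\int_0^\infty\|h(t,\cdot,\cdot)\|\,dt\le5\|\gamma\|$. Moreover, $h\ge0$ if $t\notin[3,4]$ or if $v=\hat v$.

Let $\Psi$ be a smooth function equal to $-5\|\gamma\|$ on $[0,2]$, to $1+6\|\gamma\|$ on $[3,4]$, and to $0$ on $[5,\infty)$. Let $m^+$ and $m^-$ be the positive and negative parts of $-\Psi'$. The affine functions $\gamma(\cdot,\hat v)$ and $\gamma(\hat u,\cdot)$ are not constant. Normalizing them gives continuous affine surjections $a_1:\U\to[-1,1]$ and $a_2:\V\to[-1,1]$.

We use two coordinates $x=(s,\theta)$, with $f=(1,0)$; any further coordinates stay at $0$. For $s\ge0$ and $|\theta|\le1$, put
\[
\ell(z,u,v)=e^{\lambda s}\Big(h(s,u,v)+\theta\big[m^-(s)a_1(u)+m^+(s)a_2(v)\big]\Big),
\]
and extend $\ell$ by projecting $x$ onto this set. The function $\ell$ is bi-affine and vanishes for $s\ge5$, so it is bounded and Lipschitz in $z$. Let $\mu_0$ be uniform on the two points $(0,\pm1,M_0-r_0)$.

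Suppose for a moment that $h$ is deleted from $\ell$. In the complete-information game from $(t,\pm1,y)$, both players then have constant optimal controls, and the value is $e^{\lambda t}\int_t^\infty(m^+-m^-)=e^{\lambda t}\Psi(t)$. Restoring $h$, we get $|e^{-\lambda t}W(t,\pm1,M_0)-\Psi(t)|\le5\|\gamma\|$.

Let $\psi(t)$ be the average of the two numbers $e^{-\lambda t}W(t,\pm1,M_0)$, and let $\psi(\infty)=0$. The two initial points have the same revelation time, so the terms in $\theta$ cancel before it. Thus
\[
\bar J(\mu_0,u,v)=\int_0^Th(t,u,v)\,dt+\psi(T),\qquad \psi\le0\text{ on }[0,2],\qquad\psi\ge1+\|\gamma\|\text{ on }[3,4].
\]

We estimate $V^\pm(\mu_0)$ through Proposition \ref{prop:reduce}. The output of a strategy with delay $\tau$ on $[t,t+\tau]$ is determined by the play up to $t$. A reply to it can therefore be built over successive intervals of length $\tau$, with knowledge of the opposing control on the current interval.

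\paragraph{Step 2: $V^-(\mu_0)\le0$.} Let $\beta\in\mathcal B_d$. Player 1 plays $u^+$ on $[0,2]$. At times $t\in[3,4]$ with $\gamma(\hat u,v(t))\le0$ he plays $\hat u$. At all other times he plays $u_0$. Then $h\le0$ along the play. After time $2$ we also have $\gamma(u(t),v(t))\le0$, so \eqref{dist} gives $T\le2$ or $T=\infty$. Hence $\bar J\le0$.

\paragraph{Step 3: $V^+(\mu_0)>0$.} Let $\alpha\in\mathcal A_d$. We may take its delay to be $1/N$ for an integer $N$. Let $0<\rho<r_0$. Player 2 plays $v^+$ until $r(t)=\rho$ or $t=1$, whichever comes first.

Suppose first that $r>\rho$ on $[0,1]$. On this interval, \eqref{dist} gives
\[
\frac{d}{dt}\big(e^{-Lt}r\big)\le e^{-Lt}(h-\gamma^+)\le h-2r_0 ,
\]
and so $\int_0^1h\,dt\ge r_0$. After time $1$, Player 2 plays $\hat v$ on $[3,4]$ and $v_0$ elsewhere. Then $h\ge0$ throughout, and $T\in[3,4]\cup\{\infty\}$. Thus $\bar J\ge r_0$.

Suppose now that $r$ reaches $\rho$ by time $1$. Since $\gamma(u,v_0)\le0\le\gamma(u,v^*)$, the Borel map
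\[
\sigma(u)=\vartheta(u)v_0+(1-\vartheta(u))v^*,\qquad\vartheta(u)=\frac{\gamma(u,v^*)}{\gamma(u,v^*)-\gamma(u,v_0)}\quad(\text{with }0/0=0),
\]
takes values in $\V$ and satisfies $\gamma(u,\sigma(u))=0$. Player 2 plays $\sigma(u(t))$ until time $3$. By \eqref{dist}, $T>3$ and $r(3)\le e^{3L}\rho$.

Put $t_k=3+k/N$. On each interval $[t_k,t_{k+1}]$, $0\le k<N$, Player 2 checks whether some control of hers causes revelation within that interval. If so, she uses it, and then $\bar J\ge-\|\gamma\|+\psi(T)\ge1$. If not, she plays $\hat v$ on the interval. After time $4$ she plays $v_0$.

It remains to treat the case in which she plays $\hat v$ on all $N$ intervals. Then $T=\infty$ and
\begin{equation}\label{last}
\bar J\ge\frac c2-\int_3^4|\gamma(u(t),\hat v)|\,dt .
\end{equation}
On $[t_k,t_{k+1}]$, a measurable reply with $\gamma(u(t),v(t))=\bar\gamma(u(t))$ would not have caused revelation. By \eqref{dist}, this forces
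\[
\int_{t_k}^{t_{k+1}}\bar\gamma(u(t))\,dt\le e^Lr(t_k).
\]
Because $\hat v$ is a trap, $\gamma(\cdot,\hat v)$ vanishes wherever $\bar\gamma$ does. By compactness, for each $\eta>0$ there is $C_\eta$ with $|\gamma(\cdot,\hat v)|\le\eta+C_\eta\bar\gamma$ on $\U$. The function $\omega(r)=\inf_{\eta>0}(\eta+C_\eta e^Lr)$ is nondecreasing and tends to $0$ as $r\to0$. Using \eqref{dist} once more, we obtain
\[
\int_{t_k}^{t_{k+1}}|\gamma(u(t),\hat v)|\,dt\le\omega(r(t_k)),\qquad r(t_{k+1})\le e^L\big(r(t_k)+\omega(r(t_k))\big).
\]
The number $N$ is fixed and $r(t_0)\le e^{3L}\rho$. By induction on $k$, all the $r(t_k)$ and the integral in \eqref{last} are bounded by quantities that tend to $0$ with $\rho$. So $\bar J\ge c/4$ if $\rho$ was chosen small enough.

In every case Player 2 obtains at least $\min\{r_0,1,c/4\}$, a number that does not depend on $\alpha$. Therefore $V^+(\mu_0)\ge\min\{r_0,1,c/4\}>0\ge V^-(\mu_0)$.
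\end{proof}

\end{document}
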